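# Learning Shared Subgraphs in Ising Model Pairs: A Short Proof of the Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varici, Sihag and Tajer (2021) recover the subgraph shared by two Ising models by pruning vertices and applying joint multiplicative weight updates. This paper gives a short, self-contained proof of their sample complexity guarantee. A path count shows that the pruning test already identifies every shared edge, without a degree bound or an isolation assumption. The weight updates are then analyzed by a single exponential moment, with no regret bound. Only the inequalities of Hoeffding, Jensen, Markov and Cauchy–Schwarz are used without proof.

## 1 Introduction

Consider two Ising models on $p$ vertices, with coupling $\lambda$ and degree at most $d$, whose common edges span $q$ vertices. Theorem 1 of (Varici et al., 2021) concerns an isolated shared subgraph in the correlation decay regime. It recovers this subgraph, with error probability at most $\rho+2p^{2-\alpha}$, from

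$$
O\Big(\frac{\alpha\log p}{\lambda^2}\Big)+O\Big(\frac{e^{\lambda d}}{\lambda^2}\log\frac{q}{\rho\lambda}\Big) \tag{1}
$$

pairs of samples. The first term pays for pruning. The second pays for joint learning, in which only the $q$ surviving vertices are observed. The main text of that paper was not available to me, so the statement and the algorithm are reconstructed from its Appendices A, B and D.

The original proof uses a correlation bound from self-avoiding walk trees, the regret bound for Hedge, Azuma's inequality, a theorem on pairs of generalized linear models, and two imported lemmas on unbiased distributions. Two observations replace this chain.

- **Pruning decides the edges.** A non-edge has at most two thirds of the correlation of an edge. The first term of (1) therefore suffices for exact recovery, and Section 4.1 alone proves the sample complexity claim.
- **One potential controls the weights.** A weighted geometric mean of the inverse weights changes by an explicit factor in each round. Taking expectations shows that the joint learning stage also returns the correct graph (Sections 4.2 and 4.3).

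### 1.1 Related Work

Correlation thresholding for trees and bounded-degree graphs is analyzed in (Bento and Montanari, 2009, 2011). The bound of a correlation by a sum over paths is due to Fisher (1967), and the lower bound on an edge is a case of Griffiths' inequality. Both are reproved below. Varici et al. (2021) note that their threshold can remove spurious edges, but they use this only to locate the shared vertices. Their correlation bound leaves a gap that closes at the boundary of the regime. The count of common neighbors in Lemma 1 keeps it open.

The weight updates are those of the Sparsitron (Klivans and Meka, 2017), which builds on Hedge (Freund and Schapire, 1997). Its analysis is the closest earlier proof. Inequality (6), the validation step, and the idea of varying one spin in Lemma 3 come from it. The logarithm of the potential used here is, up to a constant, the relative entropy of (Kivinen and Warmuth, 1997). Direct exponential-moment analyses of mirror descent appear in (Liu et al., 2023). The reweighting in Appendix A is the one behind interaction screening (Vuffray et al., 2016).

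## 2 Problem Formulation

Let $\mathcal G_i=(V,E_i)$, $i\in\{1,2\}$, be graphs with $|V|=p$ and degree at most $d$. In each graph, any two vertices are joined by at most $L$ simple paths. For a known $\lambda>0$, the vector $X_i\in\{-1,1\}^V$ has distribution

$$
f_i(x)\propto\exp\Big(\lambda\sum_{uv\in E_i}x^ux^v\Big).
$$

Each round supplies an independent copy of $(X_1,X_2)$. The goal is to recover $E_{\rm s}=E_1\cap E_2$. Let $V_{\rm s}$ be the set of endpoints of these edges, and write

$$
\mathcal G_{\rm s}=(V_{\rm s},E_{\rm s}),\qquad q=|V_{\rm s}|,\qquad t=\tanh\lambda,\qquad \omega=\lambda d .
$$

The two hypotheses are those of (Varici et al., 2021, Lemma 2 and Eq. (56)).

- **Correlation decay:** $t\le 1/(L+1)$.
- **Isolation:** every edge of $\mathcal G_1$ or $\mathcal G_2$ that touches $V_{\rm s}$ belongs to $E_{\rm s}$.

## 3 Algorithm Details

As in the original analysis, the two stages are run one after the other. Remark 2 treats the case in which they overlap.

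**Stage 1 (pruning).** From $n$ rounds, compute the empirical means $\bar C_i^{uv}$ of $X_i^uX_i^v$. Set

$$
\hat E_{\rm s}=\Big\{uv:\ \min_{i}\bar C_i^{uv}\ge t-\epsilon\Big\},\qquad \epsilon=\sqrt{\frac{2\alpha\log p}{n}},
$$

and let $\hat V_{\rm s}$ be the set of endpoints. Stop if it is empty.

**Stage 2 (joint learning).** Let $m=|\hat V_{\rm s}|$ and $\eta=\log\big(1+\sqrt{(\log m)/T}\big)$. Observe $2T$ new rounds on $\hat V_{\rm s}$, and do the following for each $u\in\hat V_{\rm s}$.

1. Give each $v\in\hat V_{\rm s}\setminus\{u\}$ a weight $\kappa^v=1$ and a pseudo-weight $\tilde\kappa^v=1$.
2. In round $k=1,\dots,T$, with samples $X_1,X_2$, compute
$$
w_k^v=\frac{\omega\kappa^v}{\sum_x(\kappa^x+\tilde\kappa^x)},\qquad g_k^v=\frac18\sum_{i=1}^2\big(\tanh(w_k\cdot X_i)-X_i^u\big)X_i^v ,
$$
and multiply each $\kappa^v$ by $\exp(-\eta g_k^v)$. Inner products omit the coordinate $u$.
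3. Let $\hat w\in\{w_1,\dots,w_T\}$ minimize the average of $(\tanh(w\cdot X_1)-X_1^u)^2$ over the other $T$ rounds.
4. Declare $v$ a neighbor of $u$ if $\hat w^v\ge\lambda/2$.

Two notes connect this description with the original one.

- **Losses.** In terms of $\tanh$, the Sparsitron loss is $\ell_i^v=\frac12+\frac14(\tanh(w\cdot X_i)-X_i^u)X_i^v$. With $\beta=-\eta$, the joint update multiplies weights by $e^{\beta(\ell_1^v+\ell_2^v)/2}$ and pseudo-weights by $e^{\beta/2}$. Cancelling the common factor $e^{\beta/2}$ gives Step 2.
- **Threshold.** The original radius $\epsilon$ is half of the one above. Hoeffding's inequality for $\pm1$ variables calls for the larger radius. The change only rescales $\alpha$.

## 4 Sample Complexity Analysis

**Theorem 1.** *Let $\alpha>2$ and $\rho\in(0,1)$.*

*(i) Under correlation decay, if $n>72\alpha\log p/t^2$, then $\hat E_{\rm s}=E_{\rm s}$ and $\hat V_{\rm s}=V_{\rm s}$ with probability at least $1-p^{2-\alpha}$.*

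*(ii) Under isolation, for any $\lambda>0$, Stage 2 run on $V_{\rm s}\ne\emptyset$ returns $E_{\rm s}$ with probability at least $1-\rho$, provided that*

$$
T>K\log\frac{3qT}{\rho},\qquad K=\Big(\frac{120\,d}{\gamma\lambda}\Big)^2,\qquad \gamma=\cosh^{-6}(\lambda d). \tag{2}
$$

*(iii) Under both hypotheses, the conclusion of (ii) holds with*

$$
T=O\Big(\min\{d,1/\lambda\}^2\,\frac{e^{\lambda d}}{\lambda^2}\log\frac{q}{\rho\lambda}\Big).
$$

All implied constants are absolute. Under correlation decay $t\ge0.9\lambda$, so $n=O(\alpha\log p/\lambda^2)$ suffices. Condition (2) is met with $T=O(K\log(Kq/\rho))$. Under both hypotheses, the two stages together observe $pn+2qT$ spins per graph and return $E_{\rm s}$, except with probability at most $\rho+p^{2-\alpha}$.

**Remark 1 (comparison with (1)).** Part (i) recovers $E_{\rm s}$ within the budget (1) for all $d$ and $L$, and does not use the second term. Parts (ii) and (iii) concern the graph read off from the weights. For that output, the original proof applies its Lemma 5 at accuracy $\lambda^2e^{-O(\lambda d)}$. This gives the coefficient $d^2\lambda^{-2}e^{O(\lambda d)}$ in front of the logarithm, so (1) suppresses a factor $d^2$ and a constant in the exponent. Part (ii) proves the same bound, since $K=O(d^2\lambda^{-2}e^{12\lambda d})$.

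Part (iii) goes further and obtains the exponent as written in (1). For $\lambda=\Theta(1/L)$, its factor $\min\{d,1/\lambda\}^2$ is bounded whenever $d$ or $L$ is. Neither this proof nor the original removes that factor from the guarantee for the weights.

Section 4.1 proves (i), and Sections 4.2 and 4.3 prove (ii). The refinement (iii) is proved in Appendix A and is not used elsewhere.

### 4.1 Recovering $E_{\rm s}$ through Pruning

**Lemma 1.** *Under correlation decay, in either model, $\mathbb E[X^uX^v]\ge t$ if $uv$ is an edge, and $\mathbb E[X^uX^v]\le 2t/3$ for every other pair $u\neq v$.*

*Proof.* For $A\subseteq V$, let $S(A)$ be the sum of $t^{|F|}$ over the edge sets $F$ whose set of odd-degree vertices is $A$. The distribution is proportional to $\prod_{ab\in E}(1+tx^ax^b)$. Expanding the product and summing over $x$ gives

$$
\mathbb E[X^uX^v]=S(\{u,v\})/S(\emptyset).
$$

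Suppose that $uv$ is an edge. Toggling it is a bijection from the sets counted by $S(\emptyset)$ to those counted by $S(\{u,v\})$. It multiplies each term by $t$ or $1/t$, so the ratio is at least $t$.

Now suppose that $uv$ is not an edge, and let $r\le L$ be the number of common neighbors of $u$ and $v$. Every set counted by $S(\{u,v\})$ contains a $u$–$v$ path $P$. Deleting $P$ leaves a set counted by $S(\emptyset)$. Hence

$$
\mathbb E[X^uX^v]\le\sum_P t^{|P|}\le rt^2+(L-r)t^3 . \tag{3}
$$

If $r\ge2$, two common neighbors $x,y$ are joined by the paths $xuy$ and $xvy$, and by $xuzvy$ and $xvzuy$ for every other common neighbor $z$. Thus $2r-2\le L$, which also holds when $r\le1$. Substituting $t\le1/(L+1)$ in (3) gives

$$
\frac{\mathbb E[X^uX^v]}{t}\le\frac{L(r+1)}{(L+1)^2}\le\frac{L(L+4)}{2(L+1)^2}\le\frac23 .
$$

The last inequality is equivalent to $(L-2)^2\ge0$. □

*Proof of Theorem 1(i).* By Hoeffding's inequality, $\bar C_i^{uv}$ deviates from its mean by more than $\epsilon$ in a given direction with probability at most $e^{-n\epsilon^2/2}=p^{-\alpha}$. There are fewer than $p^2$ such averages, and the condition on $n$ gives $\epsilon<t/6$. So, with probability at least $1-p^{2-\alpha}$, for both $i$,

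$$
\bar C_i^{uv}\ge t-\epsilon\ \text{ for all } uv\in E_i,\qquad \bar C_i^{uv}\le \tfrac23t+\epsilon<t-\epsilon\ \text{ for all } uv\notin E_i .
$$

On this event $\hat E_{\rm s}=E_1\cap E_2$. □

### 4.2 Joint Learning of One Neighborhood

Assume isolation. The restrictions of $X_1$ and $X_2$ to $V_{\rm s}$ then both follow the Ising model on $\mathcal G_{\rm s}$. Let $X$ be a fresh sample from this model. Fix $u\in V_{\rm s}$, and let $w_*$ equal $\lambda$ on the neighbors of $u$ and $0$ elsewhere. Then $\|w_*\|_1\le\omega$, and the form of the distribution gives

$$
\mathbb E[X^u\mid X^v,\ v\ne u]=\tanh(w_*\cdot X). \tag{4}
$$

Define the risk

$$
R(w)=\mathbb E_X\big[(\tanh(w\cdot X)-\tanh(w_*\cdot X))^2\big].
$$

**Lemma 2.** *If $\sqrt{(\log q)/T}\le\tau\le1$, then $\frac1T\sum_{k=1}^TR(w_k)\le24\omega\tau$ with probability at least $1-e^{-T\tau^2}$.*

*Proof.* Let $\pi_k$ be the vector of all $2(q-1)$ weights and pseudo-weights at the start of round $k$, normalized to sum to one. It extends $w_k/\omega$. Extend $w_*/\omega$ to a probability vector $\pi_*$ on the same coordinates, and extend $g_k$ by zeros. Define

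$$
M_k=\prod_j(\pi_k^j)^{-\pi_*^j}.
$$

Then $M_k\ge1$ and $M_1=2(q-1)\le q^2$. The update rule gives the identity

$$
\frac{M_{k+1}}{M_k}=\sum_j\pi_k^j\,e^{-\eta y^j},\qquad y^j=g_k^j-\pi_*\cdot g_k .
$$

Here $|y^j|\le1$, because $|g_k^j|\le1/2$. Put $s=\tau/\eta$, which is at least $1$. Jensen's inequality, and $e^{-z}\le1-z+z^2$ for $|z|\le1$, yield

$$
\Big(\frac{M_{k+1}}{M_k}\Big)^s\le\sum_j\pi_k^j\,e^{-\tau y^j}\le1-\frac\tau\omega(w_k-w_*)\cdot g_k+\tau^2 . \tag{5}
$$

Let $\mathbb E_k$ denote expectation given the rounds before $k$, and write $a=w_k\cdot X$ and $h=w_*\cdot X$. Since $\tanh$ is increasing and $1$-Lipschitz, (4) gives

$$
\mathbb E_k[(w_k-w_*)\cdot g_k]=\tfrac14\,\mathbb E_X[(a-h)(\tanh a-\tanh h)]\ge\tfrac14R(w_k). \tag{6}
$$

By (5) and (6), $\mathbb E_k[M_{k+1}^s]\le M_k^s\exp\big(\tau^2-\tau R(w_k)/(4\omega)\big)$. Each $w_k$ is determined by the earlier rounds. Iterating and using $M_{T+1}\ge1$, we get

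$$
\mathbb E\exp\Big(\frac{\tau}{4\omega}\sum_{k=1}^TR(w_k)\Big)\le q^{2s}e^{T\tau^2}\le e^{5T\tau^2}.
$$

The last step uses $\eta\ge\frac12\sqrt{(\log q)/T}$, which gives $s\log q\le2\tau\sqrt{T\log q}\le2T\tau^2$. Markov's inequality at level $e^{6T\tau^2}$ completes the proof. □

### 4.3 Learning the Shared Subgraph

It remains to pass from small risk to the correct neighborhood.

**Lemma 3.** *If $\|w\|_1\le\omega$, then $R(w)\ge\gamma\|w-w_*\|_\infty^2$, where $\gamma=\cosh^{-6}\omega$.*

*Proof.* Put $\Delta=w-w_*$ and fix $v\neq u$. On $[-\omega,\omega]$ the derivative of $\tanh$ is at least $\cosh^{-2}\omega$, so $R(w)\ge\mathbb E[(\Delta\cdot X)^2]/\cosh^{4}\omega$. By (4) applied at $v$, the variance of $X^v$ given all other spins is at least $\cosh^{-2}\omega$. Conditioning on those spins gives $\mathbb E[(\Delta\cdot X)^2]\ge(\Delta^v)^2/\cosh^{2}\omega$. □

*Proof of Theorem 1(ii).* Let $\tau^2=\log(3qT/\rho)/T$. Condition (2) says that $\tau<\gamma\lambda/(120d)$. Since $\gamma\lambda\le1$, Lemma 2 applies.

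The loss in Step 3 equals $(1-X^u\tanh(w\cdot X))^2$, so it lies in an interval of length $4\tanh\omega\le4\omega$. By (4), its mean is $R(w)$ plus a constant that does not depend on $w$. Given the first $T$ rounds, Hoeffding's inequality shows that the average loss of each $w_k$ is within $3\omega\tau$ of its mean, except with probability $2e^{-T\tau^2}$.

These events and that of Lemma 2 hold for all $u$ and $k$, except with probability $q(2T+1)e^{-T\tau^2}\le\rho$. When they hold, every vertex satisfies

$$
\gamma\|\hat w-w_*\|_\infty^2\le R(\hat w)\le\min_kR(w_k)+6\omega\tau\le30\omega\tau<\gamma\lambda^2/4 .
$$

Hence thresholding at $\lambda/2$ returns every neighborhood exactly. □

**Remark 2 (overlapping stages).** Suppose that Stage 2 starts in the first round on all of $V$, with $m=p$, and that pruning takes place after round $n\le T/2$. From then on the weights of pruned vertices are frozen, which amounts to replacing their spins by $0$. Steps 3 and 4 use only the surviving coordinates.

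On the event in part (i), this run coincides with the run that always keeps exactly $V_{\rm s}$. In the latter run, for $u\in V_{\rm s}$, equation (4) holds in both full models. The left side of (6) is therefore nonnegative for $k\le n$. For $k>n$, it is at least a quarter of the risk of $w_k$ restricted to $V_{\rm s}$. The proof of Lemma 2, with $p$ in place of $q$, then gives an iterate of risk at most $48\omega\tau$. Thus the overlapping run succeeds with probability at least $1-\rho-p^{2-\alpha}$ if (2) holds with $p$ and $216$ in place of $q$ and $120$.

## A Refining the Exponent

The proof of part (ii) works for any $\gamma\le1/\lambda$ that satisfies the inequality of Lemma 3. Under correlation decay the exponent in $\gamma$ can be improved.

**Lemma 4.** *Under isolation and correlation decay, Lemma 3 holds with $\gamma=c\,e^{-0.45\omega}$ for an absolute constant $c\in(0,1]$.*

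*Proof.* Consider the Ising model on a subgraph $H$ of $\mathcal G_{\rm s}$, and a vertex $z$ of $H$. Let $\mu$ be the Ising model on $H-z$. Under $\mu$, the components $C_j$ of $H-z$ are independent, and each is symmetric under a sign flip. Let $h_j$ be $\lambda$ times the sum of the spins of the neighbors of $z$ in $C_j$, and let $b_j=\max|h_j|$.

Each neighbor of $z$ in $C_j$ starts a different path from $z$ to a fixed vertex of $C_j$, so there are at most $L$ of them. Also $\lambda\le\frac12\log(1+2/L)\le1/L$. Therefore

$$
b_j\le1,\qquad\sum_jb_j\le\omega,\qquad Z_j:=\mathbb E_\mu e^{h_j}=\mathbb E_\mu e^{-h_j}\le\cosh b_j .
$$

Given $X^z=\pm1$, the components are independent, with densities $e^{\pm h_j}/Z_j$ relative to $\mu$.

*Step 1.* We show that every vector $\Delta$ satisfies

$$
\mathbb E_H[(\Delta\cdot X)^2]\ge\frac{(\Delta^z)^2}{1+2\omega}. \tag{7}
$$

By symmetry we may condition on $X^z=1$. Let $Y_j=\sum_{x\in C_j}\Delta^xX^x$ have conditional mean $a_j$ and variance $\sigma_j^2$. The left side of (7) equals $(\Delta^z+\sum_ja_j)^2+\sum_j\sigma_j^2$.

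The variable $D_j=Z_je^{-h_j}$ has conditional mean $1$ and variance $Z_j^2-1\le\sinh^2b_j\le2b_j$. The conditional mean of $D_jY_j$ is $\mathbb E_\mu Y_j=0$. Hence $|a_j|=|\mathrm{Cov}(D_j,Y_j)|\le\sigma_j\sqrt{2b_j}$, and

$$
|\Delta^z|\le\Big|\Delta^z+\sum_ja_j\Big|+\sum_j\sigma_j\sqrt{2b_j}.
$$

The Cauchy–Schwarz inequality now gives (7).

*Step 2.* Take $H=\mathcal G_{\rm s}$, $z=u$ and $\Delta=w-w_*$. Fix $v\ne u$, say $v\in C_1$. Put $h=w_*\cdot X=\sum_jh_j$ and $h'=h-h_1$. By convexity of $\log\cosh$, we have $Z_j\le(\cosh1)^{b_j}$. The density of the spins other than $u$, relative to $\mu$, is therefore

$$
\frac{\cosh h}{\prod_jZ_j}\ge(\cosh1)^{-\omega}\ge e^{-0.44\omega}.
$$

Since $|\Delta\cdot X|\le2\omega$, the first fraction $1/(1+2\omega)$ of the segment from $h$ to $w\cdot X$ lies within distance $1$ of $h$. It thus lies within distance $2$ of $h'$, where the derivative of $\tanh$ is at least $e^{-2|h'|-4}$. Consequently,

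$$
R(w)\ge\frac{e^{-8-0.44\omega}}{(1+2\omega)^2}\,\mathbb E_\mu\big[e^{-4|h'|}(\Delta\cdot X)^2\big].
$$

Under $\mu$, condition on all components except $C_1$. This fixes $h'$, and the conditional mean of $(\Delta\cdot X)^2$ is at least $\mathbb E_\mu Y_1^2$. By (7), applied to the graph $C_1$ and the vertex $v$, this is at least $(\Delta^v)^2/(1+2\omega)$.

Finally, $\mathbb E_\mu[h'^2]\le\sum_jb_j^2\le\omega$, so Jensen's inequality gives $\mathbb E_\mu e^{-4|h'|}\ge e^{-4\sqrt\omega}$. Altogether,

$$
R(w)\ge\frac{e^{-8-4\sqrt\omega-0.44\omega}}{(1+2\omega)^3}(\Delta^v)^2\ge c\,e^{-0.45\omega}(\Delta^v)^2 .\qquad\square
$$

*Proof of Theorem 1(iii).* Since $\lambda\le1$, the constant of Lemma 4 satisfies $\gamma\lambda\le1$. Part (ii) therefore holds with $K=O(d^2\lambda^{-2}e^{0.9\omega})$. From $d\le(1+\omega)\min\{d,1/\lambda\}$ we get $\log K=O((1+\omega)\log(2/\lambda))$. Hence it suffices to take

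$$
T=O\Big(K\log\frac{Kq}{\rho}\Big)=O\Big(\min\{d,1/\lambda\}^2\,\frac{(1+\omega)^3e^{0.9\omega}}{\lambda^2}\log\frac q{\rho\lambda}\Big).
$$

The claim follows from $(1+\omega)^3e^{0.9\omega}=O(e^{\omega})$. □
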